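# Auditing Approximate Model Counts with $n+o(n)$ Distinct Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditable approximate model counter estimates the number of solutions of a Boolean formula and supplies a certificate that can be checked independently. For formulas on $n$ variables, Meel, Chakraborty and Akshay gave a factor-16 counter that makes $O(n\log n)$ calls to a $\Sigma_3^P$ oracle and is audited by one $\Sigma_2^P$ query on $O(n\log n)$ variables.

We give a deterministic factor-$(1+\varepsilon)$ counter that makes $O(\log(n/\varepsilon))$ witness-returning calls to a $\Sigma_2^P$ oracle and is audited by one $\Sigma_2^P$ query with $n+O(n/\sqrt{\log n})$ distinct variables. With a $\Sigma_3^P$ counter, $n$ distinct variables suffice. All running times are polynomial in the formula size and $1/\varepsilon$. The leading term $n$ is optimal under the Nondeterministic Strong Exponential Time Hypothesis.

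These queries are not prenex: a variable may be quantified several times and is counted once. We show that the proof of the earlier $O(n\log n)$ bound needs this convention too. If queries must be prenex with two quantifier blocks, every polynomial-time auditor that treats the formula as a black box needs $\Omega(n^2/\log n)$ variables, for any approximation factor at most polynomial in $n$. Using a $\Sigma_2^P$ counter, we match this bound for factor $n$ and obtain $O(n^2)$ for factor 8.

## 1 Introduction

A number printed by a large program is only as reliable as the program. Certifying algorithms [13] address this by attaching to each answer a certificate that a small, separately trusted auditor can check. The approach is attractive for model counting, where a wrong answer is hard to recognize.

Counting the solutions of a Boolean formula exactly is #P-hard [22]. Stockmeyer [19], building on Sipser [18], showed that the count can be approximated in deterministic polynomial time with a $\Sigma_2^P$ oracle. The randomized counters used in practice can be certified relative to a trusted source of random bits [20]. Our subject is deterministic auditing, which needs no such source.

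Meel, Chakraborty and Akshay [14] proposed measuring an audit by the number of variables in its single $\Sigma_2^P$ query. They gave a bound of $O(n^2\log^2 n)$ for Stockmeyer's algorithm. By giving the counter a $\Sigma_3^P$ oracle, they reduced this to $O(n^2)$ and then, in their main theorem, to $O(n\log n)$. We know of no later improvement. Their work raises two questions: (a) how few variables suffice, and (b) is the stronger oracle needed?

The answer to (a) depends on how variables are counted. The sentence $\forall x\,(\forall y\,A\vee\forall y\,B)$ has two *distinct* variables, while its *prenex* form has three. The queries of [14] are written with prenex quantifier blocks, but one of them moves a universal quantifier across a disjunction. Once this is corrected, the $O(n\log n)$ bound holds for distinct variables and no longer for the prenex form (Section 3). We therefore study both measures. Our contributions are as follows.

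1. With one call to a $\Sigma_3^P$ oracle, a counter can produce a factor-$(1+\varepsilon)$ estimate whose audit has only $n$ distinct variables (Theorems 4.3 and 4.4).

2. Our main result removes the stronger oracle. With $O(\log(n/\varepsilon))$ calls to a $\Sigma_2^P$ oracle, a counter can produce a factor-$(1+\varepsilon)$ estimate whose audit has $n+O(n/\sqrt{\log n})$ distinct variables, independently of $\varepsilon$ (Theorems 5.1 and 5.6). Under the Nondeterministic Strong Exponential Time Hypothesis (NSETH), $(1-\beta)n$ variables do not suffice for any constant $\beta>0$ (Proposition 2.6).

3. For prenex queries with two blocks and $8\le k\le2^n$, a $\Sigma_2^P$ counter achieves factor $k$ with an audit on $O(n^2/\log k)$ variables (Theorem 6.1). For $k\le n^{O(1)}$, every polynomial-time black-box auditor needs $\Omega(n^2/\log n)$ variables, however powerful the counter is (Theorem 6.2). Thus we do not obtain a prenex $O(n\log n)$ audit, and no such auditor can.

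As in [14], a counter's oracle call returns a witness when there is one.

| | Factor | Counter's oracle | Calls | Distinct audit variables |
|---|---|---|---|---|
| [14], corrected as in Section 3 | $16$ | $\Sigma_3^P$ | $O(n\log n)$ | $O(n\log n)$ |
| Section 4 | $1+\varepsilon$ | $\Sigma_3^P$ | $1$ | $n$ |
| Section 5 | $1+\varepsilon$ | $\Sigma_2^P$ | $O(\log(n/\varepsilon))$ | $n+O(n/\sqrt{\log n})$ |

The certificates in the first two results split the solutions into nearly equal cells, as in [4] and [14, Section 4]. We count inside a cell by color coding [3], which Chen, Flum and Huang [7] used to save quantifiers in first-order logic. The main new ingredient is a sentence that expresses "most cells are nearly full" with only $o(n)$ extra variables. It plays the role of the Sipser–Gács–Lautemann test [12, 18], and its soundness comes from the finite field Kakeya theorem [8, 9].

The closest predecessor of our lower bound is Viola's theorem [24] that black-box simulations of probabilistic time with two quantifier blocks need quadratic time. Our bound concerns the number of variables, and it allows arbitrary polynomial time and a polynomial-length certificate.

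Section 2 fixes the model, and Section 3 revisits the earlier audit. Sections 4 and 5 present the two main counters. Section 6 treats prenex queries, and Section 7 lists open questions.

## 2 Preliminaries

Let $F$ be a propositional formula on $n\ge2$ variables, with solution set $S\subseteq\{0,1\}^n$. An estimate $E$ is *within factor $k$* if $|S|/k\le E\le k|S|$. We take $\varepsilon$ to be the reciprocal of a positive integer. "Polynomial" means polynomial in $|F|$ and $1/\varepsilon$. Logarithms are binary.

We identify a predicate with the set on which it holds, and write $\operatorname{dens}(A)$ for the fraction of its ambient space occupied by $A$. The field $\mathbb F_{2^L}$ can be constructed deterministically in time polynomial in $L$ [16].

**Quantified formulas.** Formulas are trees and need not be in CNF. They have no shared gates, so there are no uncounted auxiliary variables. Parities, and hence the bits of sums and products in $\mathbb F_{2^L}$, have polynomial-size formulas.

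Quantified formulas are built from quantifier-free ones by $\wedge,\vee,\exists,\forall$. Such a formula is *existential* if it has no $\forall$, and *universal* if it has no $\exists$. It is a *$\forall\exists$-formula* if no $\forall$ lies in the scope of an $\exists$. Renaming bound variables and pulling out quantifiers turns a $\forall\exists$-sentence into an equivalent prenex $\forall^*\exists^*$ sentence in polynomial time. So one call to a $\Sigma_2^P$ oracle decides it.

**Tools.** We use four known results.

**Proposition 2.1** ([5]). *Let $\kappa\ge4$ be even, and let $Z$ be a sum of $\kappa$-wise independent $[0,1]$-valued variables, with $\mathsf E[Z]=\mu>0$. For $\delta>0$,*
$$\Pr[|Z-\mu|\ge\delta\mu]\le8\left(\frac{\kappa\mu+\kappa^2}{\delta^2\mu^2}\right)^{\kappa/2}.$$

**Proposition 2.2** (from the sorting networks of [1]). *For $1\le t\le N$, the function "at least $t$ of the $N$ inputs are true" has a formula $\mathsf{Th}_t$ over $\wedge,\vee$ that can be constructed in time polynomial in $N$.*

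**Proposition 2.3** ([9, Theorem 1]). *A subset of $\mathbb F_q^D$ that contains a line in every direction has at least $(q/2)^D$ points.*

**Proposition 2.4** (Switching lemma [11]; see [15, Section 4.4]). *Take a DNF or CNF of width at most $W$. Independently leave each variable free with probability $\theta\le1/5$, and otherwise give it a uniform value. The restricted function has decision-tree depth at least $s$ with probability at most $(5\theta W)^s$.*

### 2.1 Audit Complexity

We follow [14, Definition 2.3], making the efficiency requirement and the variable count explicit.

**Definition 2.5.** A *factor-$k$ auditor* for a counter is a deterministic polynomial-time oracle algorithm. It receives $F$, together with an estimate and a certificate of polynomial length, and satisfies two conditions.

- *Completeness:* it accepts the output of the counter.
- *Soundness:* whenever it accepts an estimate, with any certificate, that estimate is within factor $k$.

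The counter has *audit complexity* at most $r$ if it has an auditor whose only query is a $\forall\exists$-sentence with at most $r$ distinct variables. For *prenex audit complexity*, the sentence must also be prenex.

The number of distinct variables is a standard measure of a query because it bounds the cost of evaluation [23]. A sentence $\varphi$ with $r$ distinct variables can be evaluated in time $2^r\operatorname{poly}(|\varphi|)$ by computing the truth table of each subformula.

This gives a conditional limit on any audit. NSETH [6] states that for every $\beta>0$ there is a clause width for which CNF unsatisfiability has no nondeterministic algorithm running in time $O(2^{(1-\beta)n})$.

**Proposition 2.6.** *Assume NSETH and fix $\beta>0$. No counter, for any approximation factor, has audit complexity at most $(1-\beta)n$.*

*Proof.* The estimate $0$ is correct exactly when $F$ is unsatisfiable, and it is then the only correct estimate. Guess a certificate for $0$ and run the auditor, evaluating its query as above. This recognizes unsatisfiable formulas in nondeterministic time $2^{(1-\beta)n}\operatorname{poly}(|F|)$, contradicting NSETH. ∎

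## 3 The Earlier Algorithm and its Audit

The final algorithm of [14] certifies an upper bound on $|S|$ using pairwise independent hash functions $h_i:\{0,1\}^n\to\{0,1\}^m$ and the sentence
$$\exists h_1\cdots h_m\ \forall z\,\forall z'\ \bigvee_{i=1}^m\Big(F(z)\wedge z\ne z'\wedge h_i(z)=h_i(z')\rightarrow\neg F(z')\Big).\tag{1}$$
We have inserted the evidently intended condition $z\ne z'$. Claim 3.1 of [14] asserts that (1) implies $|S|\le m2^m$. However, (1) only says that the concatenation of the $h_i$ is injective on $S$.

**Claim 3.1.** *If $m^2\ge2n$, then (1) is true for every $F$.*

*Proof.* Choose the $h_i$ independently. Two distinct assignments collide under all of them with probability $2^{-m^2}$, and there are fewer than $2^{2n}$ pairs. ∎

The proofs in [14] concern the stronger property that each solution is isolated by a single hash function:
$$\exists h_1\cdots h_m\ \forall z\ \bigvee_{i=1}^m\forall z'\,\Big(F(z)\wedge z\ne z'\wedge h_i(z)=h_i(z')\rightarrow\neg F(z')\Big).\tag{2}$$
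Once the certificate fixes the $h_i$, sentence (2) has $2n$ distinct variables, and its prenex form has $(m+1)n$.

The algorithm applies this test to $\log n$ disjoint copies of $F$. Its corrected query therefore has $O(n\log n)$ distinct variables, but $\Theta(n^2\log^2n)$ variables in prenex form in the worst case. The former bound is our benchmark. The $O(n^2)$ prenex audit of [14, Section 4], which uses a $\Sigma_3^P$ counter, does not rely on (1).

## 4 Auditing with $n$ Variables

We describe a solution by the name of its cell and its position in that cell. Together these take exactly $n$ bits.

### Cells of Nearly Equal Size

For $0\le m\le n$, a function $h:\{0,1\}^{n-m}\to\{0,1\}^m$ and $\alpha\in\{0,1\}^m$, put
$$\mathsf{Cnt}_h(\alpha)=|\{w\in\{0,1\}^{n-m}:F(\alpha\oplus h(w),w)\}|.$$
The map $(\alpha,w)\mapsto(\alpha\oplus h(w),w)$ is a bijection. So for every $h$,
$$\sum_\alpha\mathsf{Cnt}_h(\alpha)=|S|.\tag{3}$$

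Let $p_w(X)=\sum_jw_jX^{j-1}$. In a field of characteristic two, distinct polynomials $p_w,p_{w'}$ agree at fewer than $n$ points. For fixed field elements $a,c$, the condition $p_w(a)=c$ is a conjunction of parity constraints on $w$.

We use tabulation hashing in the style of [17, 21]. Put $\kappa=2n+4$, and let $Q$ be the least power of two exceeding $\kappa n$. A *table hash* is a function
$$h(w)=\bigoplus_{a\in\mathbb F_Q}T_a[p_w(a)],$$
specified by tables $T_a:\mathbb F_Q\to\{0,1\}^m$. The tables have polynomial size. Each bit of $h(w)$ is a parity of at most $Q^2$ conditions $p_w(a)=c$, so it has a polynomial-size formula.

For $0<\delta\le1$, put $u_\delta=\lceil32\kappa/\delta^2\rceil$.

**Lemma 4.1.** *There are $m\le n$ and a table hash $h$ such that, with $\mu=|S|/2^m$, every $\alpha$ satisfies*
$$(1-\delta)\mu\le\mathsf{Cnt}_h(\alpha)\le(1+\delta)\mu\le u_\delta.$$

*Proof.* Put $\mu_0=8\kappa/\delta^2$. If $|S|<2\mu_0$, take $m=0$. Otherwise choose $m$ with $\mu_0\le\mu<2\mu_0$, and fill the tables uniformly at random. In both cases $(1+\delta)\mu\le u_\delta$.

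Consider any $\kappa$ distinct strings, and let $w$ be one of them. Since $Q>\kappa n$, there is a point $a$ at which $p_w$ differs from the polynomials of all the others. The entry $T_a[p_w(a)]$ then contributes to $h(w)$ and to none of the other values. Each string has such an entry, so the $\kappa$ hash values are independent and uniform.

Thus $\mathsf{Cnt}_h(\alpha)$ is a sum of $\kappa$-wise independent indicators and has mean $\mu$. By Proposition 2.1 and $\mu\ge\kappa$, it violates the claimed bounds with probability at most
$$8\left(\frac{2\kappa}{\delta^2\mu}\right)^{\kappa/2}\le8\cdot2^{-\kappa}<2^{-n}.$$
A union bound over $\alpha$ finishes the proof. ∎

### Counting Inside a Cell

For $t\ge1$, let $Q'$ be the least power of two exceeding $nt^2$, and define
$$\mathsf{AtLeast}^h_t(\alpha):=\bigvee_{a\in\mathbb F_{Q'}}\mathsf{Th}_t\Big(\big(\exists w\,[F(\alpha\oplus h(w),w)\wedge p_w(a)=c]\big)_{c\in\mathbb F_{Q'}}\Big).$$
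Let $\mathsf{AtLeast}^h_0$ be the constant true.

**Lemma 4.2.** *For a table hash $h$, this is an existential formula whose only variables are $\alpha,w$. It can be constructed in time polynomial in $|F|$ and $t$. It holds exactly when $\mathsf{Cnt}_h(\alpha)\ge t$.*

*Proof.* The syntactic claims follow from Proposition 2.2. If the formula holds, then for some $a$ the positions $w$ of the solutions in the cell give at least $t$ values $p_w(a)$. So there are at least $t$ solutions in the cell.

Conversely, take $t$ distinct positions of solutions in the cell. At most $n\binom t2<Q'$ points $a$ make two of their polynomials agree. Any other $a$ satisfies the disjunction. ∎

Let $\mathsf{AtMost}^h_u$ be the universal formula obtained by negating $\mathsf{AtLeast}^h_{u+1}$ and pushing the negation inward. Define
$$\varphi_{\rm bal}(m,\ell,u,h):=\forall\alpha\,\big(\mathsf{AtLeast}^h_\ell(\alpha)\wedge\mathsf{AtMost}^h_u(\alpha)\big).$$
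Call $(m,\ell,u,h)$ *admissible* if $h$ is a table hash with $m\le n$ output bits, and $\ell,u$ are integers with $0\le\ell\le u\le u_{\varepsilon/3}$ and $u\le(1+\varepsilon)\ell$.

> **Algorithm 1: $\mathsf{BalancedCounter}(F,\varepsilon)$**
>
> 1. Ask the oracle for an admissible $(m,\ell,u,h)$ that makes $\varphi_{\rm bal}$ true.
> 2. Return the estimate $E=\ell2^m$ and the certificate $(m,\ell,u,h)$.

**Theorem 4.3.** *Algorithm 1 runs in polynomial time, makes one witness-returning call to a $\Sigma_3^P$ oracle, and returns $E$ with $E\le|S|\le(1+\varepsilon)E$.*

*Proof.* The call asks for a polynomial-length string with a $\Pi_2^P$ property. To see that one exists, apply Lemma 4.1 with $\delta=\varepsilon/3$, and let $\ell,u$ be the smallest and largest cell counts. The tuple is admissible because $1+\delta\le(1+\varepsilon)(1-\delta)$.

For any admissible tuple satisfying $\varphi_{\rm bal}$, equation (3) gives
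$$\ell2^m\le|S|\le u2^m\le(1+\varepsilon)\ell2^m.\tag{4}$$
This proves the approximation guarantee. ∎

### 4.1 Auditing $\mathsf{BalancedCounter}$

> **Algorithm 2: $\mathsf{BalancedAudit}(F,\varepsilon,E,(m,\ell,u,h))$**
>
> 1. Reject unless the tuple is admissible and $E=\ell2^m$.
> 2. Accept exactly when $\varphi_{\rm bal}(m,\ell,u,h)$ is true.

**Theorem 4.4.** *Algorithm 1 has a factor-$(1+\varepsilon)$ audit with at most $n$ distinct variables. No variable of the query is quantified again within its own scope.*

*Proof.* Completeness is immediate, and soundness is (4). By Lemma 4.2, the query is a polynomial-size $\forall\exists$-sentence in $\alpha,w$. Along each branch, each of these $n$ variables is quantified at most once. ∎

This audit reuses variables only in parallel branches, just as the corrected sentence (2) does.

## 5 Improving the Counter's Oracle

Algorithm 1 uses a $\Sigma_3^P$ oracle because it requires a lower bound on every cell. An upper bound on every cell is a coNP property, so a $\Sigma_2^P$ oracle can search for the best one. A nearly tight upper bound then forces *most* cells to be nearly full, and we shall see that this is enough for an audit.

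Put $\gamma=\varepsilon/4$. Section 5.1 defines an integer $R=R(n,\gamma)\ge1$, computable and bounded by a polynomial in $n/\gamma$. Put $\delta=\gamma/(2R)$. Call $(m,u,h)$ *well formed* if $h$ is a table hash with $m\le n$ output bits and $u\in\{0,\dots,u_\delta\}$.

> **Algorithm 3: $\mathsf{MinLoadCounter}(F,\varepsilon)$**
>
> 1. Sort the numbers $u2^m$, for $0\le m\le n$ and $0\le u\le u_\delta$.
> 2. By binary search, find the least $E$ in this list for which some well-formed $(m,u,h)$ satisfies $u2^m\le E$ and $\forall\alpha\,\mathsf{AtMost}^h_u(\alpha)$.
> 3. Return $E$ and such a triple $(m,u,h)$.

**Theorem 5.1.** *Algorithm 3 runs in polynomial time and makes $O(\log(n/\varepsilon))$ witness-returning calls to a $\Sigma_2^P$ oracle. Its output satisfies $E=u2^m$ and*
$$|S|\le E\le(1+\delta)|S|\le(1+\varepsilon)|S|.$$

*Proof.* The list has $\operatorname{poly}(n/\varepsilon)$ entries, and each search question is in $\Sigma_2^P$. Lemma 4.1, with $u$ the largest cell count, supplies a feasible triple with $u2^m\le(1+\delta)|S|$. Minimality gives $E=u2^m$ for the returned triple, and (3) gives $|S|\le E$. ∎

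If the oracle only answers yes or no, prefix search recovers the triple with polynomially many further calls.

### 5.1 Expressing "Most Cells"

Let $G(\alpha)$ be an existential formula, where $\alpha$ has $m\le n$ bits. We construct a sentence $\mathsf{Most}(G)$ that is true when $G$ is very dense and false when $\operatorname{dens}(G)\le1-\gamma$.

The construction has two stages. Intersecting translates of $G$ makes it very sparse in the second case. We then test for lines in all directions, which a very sparse set cannot contain. The test handles one block of coordinates at a time, so it needs few extra variables.

Set
$$d=\lceil\sqrt{\log n}\rceil,\quad q=2^d,\quad D=\lfloor m/d^2\rfloor+1,\quad b=dD,\quad M=db,\quad\Lambda=4b\,2^D.$$
Let $g$ be the least integer with $2^g\ge d\log\Lambda$. Then $m<M\le m+d^2$, and both $b$ and $2^g$ are $O(n/\sqrt{\log n})$.

Pad $\alpha$ with dummy variables to a vector $x\in\mathbb F_2^M$. This does not change $\operatorname{dens}(G)$. We also view $x$ as $d$ blocks $x_1,\dots,x_d\in\mathbb F_q^D$.

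**Assignments.** For a tuple of variables $v$ and a tuple of quantifier-free formulas $f$, write
$$\langle v:=f\rangle\psi\quad\text{for}\quad\exists v'\,\big(v'=f\wedge\exists v\,(v=v'\wedge\psi)\big).$$
Here $v'$ is a scratch tuple that is not free in $f$ or $\psi$. The formula says that $\psi$ holds after $v$ is overwritten by the current value of $f$. It contains one copy of $\psi$ and is existential if $\psi$ is. A single scratch tuple serves all assignments, including nested ones.

**Translates.** We use the small-bias generator of [2]. For $\tau=(\zeta,\omega)\in\mathbb F_{2^L}^2$, let $s_L(\tau)\in\mathbb F_2^M$ have as its $j$th bit the first bit of $\omega\zeta^{j-1}$. For nonzero $\xi\in\mathbb F_2^M$, averaging over $\omega$ gives
$$\mathsf E_\tau(-1)^{\xi\cdot s_L(\tau)}=\Pr_\zeta\Big[\sum_j\xi_j\zeta^{j-1}=0\Big]\in[0,M2^{-L}].$$
For $A,B\subseteq\mathbb F_2^M$, we have $\operatorname{dens}(A\cap(B+s))=\sum_\xi\widehat{1_A}(\xi)\widehat{1_B}(\xi)(-1)^{\xi\cdot s}$. Cauchy–Schwarz and Parseval therefore give
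$$\Big|\mathsf E_\tau\operatorname{dens}\big(A\cap(B+s_L(\tau))\big)-\operatorname{dens}(A)\operatorname{dens}(B)\Big|\le M2^{-L}\sqrt{\operatorname{dens}(A)\operatorname{dens}(B)}.\tag{5}$$

When $\tau$ is a tuple of variables, we express $\psi(x+s_L(\tau))$ by assignments, using an $L$-bit register $v$ that is not free in $\psi$. First set $v:=\omega$. Then, for $j=1,\dots,M$, add the first bit of $v$ to the $j$th bit of $x$ and set $v:=v\zeta$. This uses one copy of $\psi$ and adds $\operatorname{poly}(M,L)$ symbols.

**The sentence.** Put $L_0=\lceil\log(2M/\gamma)\rceil$, and put $L_i=2^{i-1}+1+\lceil\log M\rceil$ for $1\le i\le g$. Let $\tau_i$ be a tuple of $2L_i$ variables and $y$ a tuple of $b$ variables. Suppressing the dependence on the $\tau_i$, define
$$\begin{aligned}
G_0(x)&:=\bigwedge_{\tau\in\mathbb F_{2^{L_0}}^2}G(x+s_{L_0}(\tau)),\\
G_i(x)&:=G_{i-1}(x)\wedge G_{i-1}(x+s_{L_i}(\tau_i))&&(1\le i\le g),\\
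H_0(x)&:=G_g(x),\\
H_i(x)&:=\exists y\bigwedge_{a\in\mathbb F_q}\langle x_i:=y+ax_i\rangle H_{i-1}(x)&&(1\le i\le d),\\
\mathsf{Most}(G)&:=\forall\tau_1\cdots\forall\tau_g\,\forall x\ H_d(x).
\end{aligned}$$
The shifts in $G_0$ are constants, so they need no new variables. The formula $H_i$ says that, with the other blocks fixed, $H_{i-1}$ holds along some line in direction $x_i$.

The sentence contains $2^{2L_0+g}q^d$ copies of $G$. Define $R(n,\gamma)$ to be the maximum of this number over $0\le m\le n$. It does not depend on $G$.

**Lemma 5.2.** *We have $R\le\operatorname{poly}(n/\gamma)$. The sentence $\mathsf{Most}(G)$ is a $\forall\exists$-sentence, constructible in time $\operatorname{poly}(|G|,n,1/\gamma)$. It has $O(n/\sqrt{\log n})$ distinct variables beyond those of $G$ and $\alpha$, independently of $\gamma$.*

*Proof.* We have $2^{2L_0}\le(4M/\gamma)^2$, $2^g=O(n)$ and $q^d=2^{d^2}\le n^4$. This bounds $R$ and the construction time. All the $G_i$ and $H_i$ are existential.

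The new variables are:

- at most $d^2$ padding bits;
- the $b$ bits of $y$;
- the $O(2^g+g\log M)$ bits of $\tau_1,\dots,\tau_g$;
- the register and the scratch tuple, each of at most $\max(b,L_g)$ bits.

Their total is $O(n/\sqrt{\log n})$. ∎

**Lemma 5.3 (Sufficient).** *If $\operatorname{dens}(G)>1-1/R$, then $\mathsf{Most}(G)$ is true.*

*Proof.* Fix $\tau_1,\dots,\tau_g$ and a value $(\sigma_1,\dots,\sigma_d)$ of $x$. Let $\beta_i$ be the fraction of tuples $(x_{i+1},\dots,x_d)$ for which $H_i(\sigma_1,\dots,\sigma_i,x_{i+1},\dots,x_d)$ fails. Since $H_0$ is an intersection of $2^{2L_0+g}$ translates of $G$,
$$\beta_0\le2^{2L_0+g}(1-\operatorname{dens}(G)).$$

Suppose $H_i$ fails at one of these tuples. Keep the other blocks fixed, and let $B\subseteq\mathbb F_q^D$ be the set of values of block $i$ at which $H_{i-1}$ fails. Every $y$ has $y+a\sigma_i\in B$ for some $a$. So $q$ translates of $B$ cover $\mathbb F_q^D$, and $\operatorname{dens}(B)\ge1/q$.

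It follows that $\beta_i\le q\beta_{i-1}$. Hence $\beta_d\le R(1-\operatorname{dens}(G))<1$. As $\beta_d$ is $0$ or $1$, the formula $H_d(\sigma_1,\dots,\sigma_d)$ holds. ∎

For the converse we need a Kakeya bound for a partial set of directions. It follows by the standard device of random linear images (see, for example, [10]). For $A\subseteq\mathbb F_q^D$, put
$$\operatorname{dir}(A)=\{\sigma\in\mathbb F_q^D:\exists y\ \forall a\in\mathbb F_q\ \ y+a\sigma\in A\}.$$

**Lemma 5.4.** *Every $A\subseteq\mathbb F_q^D$ satisfies $|\operatorname{dir}(A)|\le\Lambda|A|$.*

*Proof.* Let $\Delta=\operatorname{dir}(A)\setminus\{0\}$. The claim is immediate if $\Delta$ is empty. Otherwise put $\rho=|\Delta|/q^D$ and $t=\lceil b/\rho\rceil\le2b/\rho$.

Choose independent uniform invertible linear maps $P_1,\dots,P_t$. A fixed nonzero vector lies outside every $P_j\Delta$ with probability at most $(1-\rho)^t\le e^{-b}$. There are fewer than $q^D=2^b$ such vectors. So for some choice of the maps, $\bigcup_jP_jA$ contains a line in every direction.

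Proposition 2.3 gives $t|A|\ge q^D/2^D$, and thus $|\Delta|\le2b\,2^D|A|$. Finally, $|\operatorname{dir}(A)|\le2|\Delta|$. ∎

**Lemma 5.5 (Necessary).** *If $\mathsf{Most}(G)$ is true, then $\operatorname{dens}(G)>1-\gamma$.*

*Proof.* Suppose the complement $B$ of $G$ has density at least $\gamma$. The set $G_0$ is disjoint from every $B+s_{L_0}(\tau)$. So (5) gives $\operatorname{dens}(G_0)\operatorname{dens}(B)\le\gamma^2/4$, and hence $\operatorname{dens}(G_0)\le1/4$.

Put $\eta_i=2^{-2^i-1}$, so that $\eta_0=1/4$. Suppose $\tau_1,\dots,\tau_{i-1}$ have been fixed with $\operatorname{dens}(G_{i-1})\le\eta_{i-1}$. Apply (5) with both sets equal to $G_{i-1}$. Since $M2^{-L_i}\le\eta_{i-1}$, some $\tau_i$ gives
$$\operatorname{dens}(G_i)\le2\eta_{i-1}^2=\eta_i.$$
After $g$ steps, $\operatorname{dens}(H_0)\le\eta_g<\Lambda^{-d}$.

With all blocks except the $i$th fixed, the set defined by $H_i$ is $\operatorname{dir}$ of the set defined by $H_{i-1}$. Lemma 5.4 therefore gives $\operatorname{dens}(H_i)\le\Lambda\operatorname{dens}(H_{i-1})$. Hence $\operatorname{dens}(H_d)<1$ for the chosen $\tau_i$, and $\mathsf{Most}(G)$ is false. ∎

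### 5.2 Auditing $\mathsf{MinLoadCounter}$

> **Algorithm 4: $\mathsf{MinLoadAudit}(F,\varepsilon,E,(m,u,h))$**
>
> 1. Reject unless the triple is well formed and $E=u2^m$.
> 2. Set $\ell=\lceil(1-\gamma)u\rceil$.
> 3. Accept exactly when $\big(\forall\alpha\,\mathsf{AtMost}^h_u(\alpha)\big)\wedge\mathsf{Most}(\mathsf{AtLeast}^h_\ell)$ is true.

**Theorem 5.6.** *Algorithm 3 has a factor-$(1+\varepsilon)$ audit consisting of one $\Sigma_2^P$ query with $n+O(n/\sqrt{\log n})$ distinct variables. The implied constant is absolute.*

*Proof.* By Lemmas 4.2 and 5.2, the query is a $\forall\exists$-sentence with the stated number of variables, and it can be constructed in polynomial time.

For soundness, suppose the auditor accepts. The first conjunct and (3) give $|S|\le E$. By Lemma 5.5, more than a $1-\gamma$ fraction of the cells contain at least $\ell$ solutions. Therefore
$$|S|\ge(1-\gamma)^2u2^m\ge(1-\varepsilon/2)E\ge E/(1+\varepsilon).$$

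For completeness, take the output of Algorithm 3. It satisfies the first conjunct. If $u=0$, then $\ell=0$ and Lemma 5.3 gives the second conjunct.

Suppose $u>0$. By Theorem 5.1, $|S|\ge(1-\delta)u2^m$. So the nonnegative numbers $u-\mathsf{Cnt}_h(\alpha)$ have average at most $\delta u$. A cell with fewer than $\ell$ solutions has $u-\mathsf{Cnt}_h(\alpha)>\gamma u$. By Markov's inequality, the fraction of such cells is at most $\delta/\gamma=1/(2R)$. Lemma 5.3 again gives the second conjunct. ∎

## 6 Prenex Audits

We now require prenex queries. Even here, the $O(n^2)$ bound of [14] does not need a $\Sigma_3^P$ counter. A majority version of Sipser's isolation test [18] suffices.

**Theorem 6.1.** *For every integer $8\le k\le2^n$, there is a polynomial-time factor-$k$ counter that makes $O(\log n)$ witness-returning calls to a $\Sigma_2^P$ oracle and has prenex audit complexity $O(n^2/\log k)$.*

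*Proof.* Let $t$ be least with $(k/4)^t\ge2^{n+1}$, so $t=O(n/\log k)$. For $0\le m\le3n$, let the $h_i$ range over $m\times n$ Toeplitz matrices over $\mathbb F_2$. Each takes $O(n)$ bits, and two distinct assignments collide under a random one with probability $2^{-m}$. Define
$$\Phi_m:=\forall h_1\cdots h_t\ \exists z,z_1,\dots,z_t\ \Big[F(z)\wedge\mathsf{Th}_{\lceil t/2\rceil}\big((F(z_i)\wedge z_i\ne z\wedge h_iz_i=h_iz)_{i\le t}\big)\Big].$$

If $|S|>2^{m+1}$, each $h_i$ isolates fewer than half the solutions. By averaging, some solution collides under more than half the $h_i$, so $\Phi_m$ is true.

If $|S|\le2^{m+2}/k^2$, a fixed solution collides with another under a random $h_i$ with probability at most $4/k^2$. It does so for at least $t/2$ indices with probability at most $2^t(2/k)^t\le2^{-n-1}$. By a union bound, $\Phi_m$ is false. In particular, $\Phi_{3n}$ is false.

If $\Phi_0$ is false, then $|S|\le1$. The counter finds $S$ and lists it, and the auditor checks the list with one universal query on $n$ variables.

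Otherwise, bisection finds $m$ with $\Phi_m$ true and $\Phi_{m+1}$ false. These two facts imply $2^{m+2}/k^2<|S|\le2^{m+2}$. The counter returns the estimate $2^{m+2}/k$, together with $m$ and matrices falsifying $\Phi_{m+1}$. The auditor checks the value of the estimate. It then queries the conjunction of $\Phi_m$ with the universal statement that these matrices falsify $\Phi_{m+1}$. In prenex form this has $O(tn)$ variables. ∎

### 6.1 A Lower Bound for Black-Box Auditors

A *black-box auditor* is given membership access to an arbitrary set $S\subseteq\{0,1\}^n$ in place of $F$. Its queries may contain gates that test membership in $S$. For every $S$, it must accept some estimate and certificate, and it must accept only estimates within factor $k$. The audits in [14] and in this paper use $F$ in just this way, and their analyses assume nothing about $S$.

We allow the auditor any number of adaptive queries $\forall x\exists y\,C$ or $\exists x\forall y\,C$, where $C$ is a circuit with membership gates and $|x|+|y|\le r$. Let $T\ge n$ bound its input length and its running time, including the time to write its queries.

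**Theorem 6.2.** *There is an absolute constant $c_0>0$ such that the following holds for all large $n$. If $k\ge2$ and $kT\le2^{c_0n}$, every such black-box factor-$k$ auditor has*
$$r\ge\frac{c_0n^2}{\log(kT)}.$$

For polynomial $T$ and $k\le n^{O(1)}$, this is $\Omega(n^2/\log n)$. With Theorem 6.1, it gives the tight black-box bound $\Theta(n^2/\log n)$ when $k=n^{\Theta(1)}$.

The proof takes a sparse random set and enlarges it while preserving an accepting run. If $r$ is small, every obstacle to doing so involves few points, and few obstacles can be pairwise disjoint.

*Proof.* **Accepting transcripts.** A transcript records the input and all the answers in an accepting run. For each true $\exists\forall$ query and each false $\forall\exists$ query, it also records a witnessing value of the outer block. We may assume $r\le T$, so a transcript has $O(T^2)$ bits.

For a transcript $c$, let $\mathcal A_c$ be the family of sets for which all the recorded answers and witnesses are correct. Every set belongs to some $\mathcal A_c$. Soundness gives
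$$S,S'\in\mathcal A_c\quad\Longrightarrow\quad|S'|\le k^2|S|.\tag{6}$$

Regard the $2^n$ membership bits as Boolean variables. For fixed $x,y$, the value $C(x,y)$ is computed by a decision tree of depth at most $T$. An existential quantifier turns such trees into a DNF of width at most $T$, and a universal quantifier takes a conjunction of at most $2^r$ conditions. Hence $\mathcal A_c$ is defined by a conjunction of at most $T2^r$ DNFs of width at most $T$.

Choose an integer $W\ge T$, with $W=O(T^2)$, such that the transcripts and all their DNFs together number at most $2^W/20$. Put
$$K=2^{n/2},\qquad p=2^{-n/2},\qquad j=\lceil4r/n\rceil+2,\qquad\pi=\frac1{800k^2W^2}.$$
We take $c_0\le1/4$, so that $T\le2^{n/4}$.

**The random sets.** Form $U$ by including each point of $\{0,1\}^n$ independently with probability $p$. Form $V\subseteq U$ by keeping each point independently with probability $1/(8k^2)$. Set all membership bits outside $V$ to zero. On $V$, apply two successive random restrictions as in Proposition 2.4, each with $\theta=1/(10W)$.

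Let $S_0$ be the set of points fixed to one, and let $X$ be the set of points left free. Let $c^*$ be the first transcript with $S_0\in\mathcal A_{c^*}$. It depends only on $S_0$. We consider four events.

*Event 1: $|U|\ge3K/4$ and $|S_0|\le K/(4k^2)$.*

We have $\mathsf E|U|=K$ and $\mathsf E|S_0|\le K/(16k^2)$. By the inequalities of Chebyshev and Markov, the event fails with probability at most $1/4+o(1)$.

*Event 2: after the restrictions, every $\mathcal A_c$ has a decision tree of depth less than $W$.*

By Proposition 2.4, the first restriction gives each DNF a tree of depth less than $W$, except with probability $2^{-W}$. When this happens for all the DNFs, each $\mathcal A_c$ becomes a CNF of width at most $W$. Apply the proposition to these CNFs and the second restriction. The total failure probability is at most $1/20$.

For the third event, associate with each DNF $\Gamma$ of $\mathcal A_{c^*}$ a search tree whose nodes are labeled by sets $J$ disjoint from $S_0$. The root has label $\emptyset$. If $\Gamma(S_0\cup J)$ is false, the node is a leaf. Otherwise, take the first term satisfied by $S_0\cup J$. For each point $z$ negated in that term, create a child labeled $J\cup\{z\}$. Each node has at most $T$ children, and a node at depth $i$ has $|J|=i$.

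*Event 3: no node at depth $j$ in any of these search trees has $J\subseteq U$.*

The trees depend only on $S_0$. Given $S_0$, the points outside it belong to $U$ independently, each with probability at most $p$. So the failure probability is at most
$$T2^r(Tp)^j\le2^{n/4+r-jn/4}\le2^{-n/4}.$$

Call $J\subseteq U\setminus S_0$ an *obstruction* if $|J|\le j$ and $S_0\cup J\notin\mathcal A_{c^*}$. Obstructions are nonempty. Choose a maximal family $\mathcal M$ of pairwise disjoint obstructions, as a function of $(U,S_0)$ alone.

*Event 4: either $|\mathcal M|\pi^j<2W$, or at least $W$ members of $\mathcal M$ are subsets of $X$.*

Given $(U,S_0)$, the points of $U\setminus S_0$ belong to $X$ independently, each with probability at least $\pi$. So the members of $\mathcal M$ lie in $X$ independently, each with probability at least $\pi^j$. If $|\mathcal M|\pi^j\ge2W$, their number has mean at least $2W$ and variance at most its mean. By Chebyshev's inequality, the event fails with probability at most $2/W$.

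For large $n$, the four failure probabilities sum to less than one. Fix an outcome in which all four events hold.

**There are few disjoint obstructions.** Follow the decision tree of $\mathcal A_{c^*}$ from Event 2 with all free bits set to zero. This input is $S_0$, so the path accepts, and it reads fewer than $W$ points. Every obstruction contained in $X$ must include one of those points. So fewer than $W$ members of $\mathcal M$ lie in $X$. Event 4 now gives
$$|\mathcal M|<2W\pi^{-j}.\tag{7}$$

**Avoiding them preserves acceptance.** Let $S'=U\setminus\bigcup\mathcal M$. Then $S_0\subseteq S'$, and by maximality $S'$ contains no obstruction. We claim that $S'\in\mathcal A_{c^*}$.

Otherwise some DNF $\Gamma$ of $\mathcal A_{c^*}$ is false on $S'$. Walk down its search tree, keeping $J\subseteq S'$. If $\Gamma(S_0\cup J)$ is true, the selected term has all its positive points in $S'$ and yet is false on $S'$. One of its negated points therefore lies in $S'$, and we move to the corresponding child. By Event 3, the walk stops before depth $j$. At that node $\Gamma(S_0\cup J)$ is false, so $J$ is an obstruction inside $S'$. This contradiction proves the claim.

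**Conclusion.** By (6) and Event 1, $|S'|\le K/4$ and $|U|\ge3K/4$. Hence $j|\mathcal M|\ge K/2$. With (7), this gives
$$2^{n/2}\le4jW(800k^2W^2)^j\le(kT)^{C_1j}$$
for an absolute constant $C_1\ge1$. So $j\ge n/(2C_1\log(kT))$.

Take $c_0=1/(16C_1)$. The hypothesis on $kT$ then gives $j\ge8$. Since $j\le4r/n+3$,
$$r\ge\frac{n(j-3)}4\ge\frac{nj}8\ge\frac{c_0n^2}{\log(kT)}.\qquad∎$$

## 7 Discussion and Perspectives

These results leave little room for a tradeoff between the counter's oracle and the number of audit variables. For distinct variables, a $\Sigma_2^P$ counter is optimal up to a factor $1+o(1)$ under NSETH. For polynomial-time black-box audits with two-block prenex queries, it is optimal up to a constant when $k=n^{\Theta(1)}$, and up to $O(\log n)$ for constant $k\ge8$. The large gap lies between the two forms of query.

We have optimized only the number of variables. Our formulas and certificates have polynomial size of high degree, and we make no claim of practical efficiency.

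Three questions remain. Can a deterministic $\Sigma_2^P$ counter be audited with exactly $n$ distinct variables? Is $\Theta(n^2)$ the right black-box prenex bound for constant factors? Can an auditor that inspects the clauses of $F$ unconditionally beat the prenex lower bound?
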